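# Doubly Exact Permutation Tests in Linear Instrumental Variables Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized Anderson–Rubin (AR) type test that is exactly similar under either of two assumptions: the errors and covariates are i.i.d. given the instruments, or the observations are independent with conditionally symmetric errors. No moments are needed for this. When both assumptions fail, the difference between the null rejection probability and the nominal level is at most a constant times the *product* of heterogeneity, asymmetry and leverage. This bound requires independent observations whose errors have conditional mean zero, conditional variances bounded below and bounded eighth moments. Its constant does not depend on the sample size or the number of instruments. In balanced designs third moments suffice and the leverage factor is $1/n$. In a one-instrument design we show that the resulting rate on neighbourhoods of the Gaussian model is optimal among tests whose power function has curvature bounded below at the null. With a fixed number of randomly assigned instruments and homoskedastic errors, two tuning constants can be chosen to bring the local power arbitrarily close to that of the AR test.

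## 1 Introduction

The test of Anderson and Rubin (1949) protects instrumental variables (IV) regression against weak instruments, but its finite-sample level still depends on the distribution of the errors. Two resampling schemes remove that dependence, each in a special case. Permutations give an exact test when the instruments are independent of the errors (Imbens and Rosenbaum, 2005; Andrews and Marmer, 2008). Sign changes, which underlie the wild bootstrap, give an exact test of a fully specified null when the errors are symmetric, however heteroskedastic they are (Davidson and Flachaire, 2008).

Tuvaandorj (2024) seeks the advantages of both. The studentized permutation AR (PAR) test of that paper is exact under independence, without moment conditions. It is also uniformly asymptotically similar under heteroskedasticity, given slightly more than four moments. These guarantees are separate. When heavy tails and heteroskedasticity occur together, the PAR test can reject a true null with probability tending to one, even if the errors are symmetric (Proposition 3.1). Moreover, neither guarantee says what exactness is worth when independence holds only approximately.

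This paper addresses both points. First, we construct a test that is exact under independence and also exact under symmetry. We arrange the resampled statistics in a table, with sign changes indexing the rows and permutations indexing the columns. Critical values are then chosen so that every row and every column has rejection rate $\alpha$.

Second, we show that the two exactness properties reinforce each other. For independent errors with conditional mean zero, under the moment conditions of Theorem 2.2,
$$
|\text{null rejection probability}-\alpha|\le C\times\text{heterogeneity}\times\text{asymmetry}\times\text{leverage}.
$$
The inequality holds for every sample size and any number of instruments. It needs no Cramér condition, so discrete outcomes are covered. In balanced designs it needs only three moments, and the last factor is $1/n$.

Third, we prove a matching lower bound in a one-instrument design. If the error laws are within $\delta$ of the standard normal in a third-moment distance, our test errs by $O(\delta^2/n)$. No test whose power function has curvature bounded below at the null achieves a better order.

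Fourth, under third moments and a leverage condition, the test is uniformly asymptotically similar when the number of instruments $k$ is proportional to $n$. Tuvaandorj (2024) requires $k^3/n\to0$ and leaves the proportional case open. Our exogeneity condition is a conditional mean restriction, which is stronger than the orthogonality condition used there.

Finally, we bound the distance between our test and a wild bootstrap test for every data set, and derive the local power in the homoskedastic case.

**Discussion of the related literature.** Studentized permutation tests are developed by Janssen (1997), Chung and Romano (2013) and DiCiccio and Romano (2017), among others. Fogarty (2021) permutes a bootstrap $p$-value and obtains higher-order accuracy through Edgeworth expansions. Horowitz (2018) gives finite-sample bounds on the rejection error of an IV test. We are not aware of an earlier bound in this literature that vanishes both under independence and under symmetry. Xia et al. (2026) study a different double robustness property of the classical $F$ test.

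Permutations and sign changes are often applied jointly (Winkler et al., 2014), but the joint group requires *both* invariances. Rejecting only when two separate tests both reject controls the level under either invariance. That rule is conservative in general, whereas our product bound rests on equality under each.

Several ingredients are borrowed. Sign changes of blockwise quantities appear in Canay, Romano and Shaikh (2017), and Halkiewicz (2026) applies them to contrasts that eliminate nuisance coefficients. Our statistic is a block version of the jackknife AR statistic (Crudu, Mellace and Sándor, 2021; Mikusheva and Sun, 2022). For wild bootstrap AR tests see Davidson and MacKinnon (2010) and Lim, Wang and Zhang (2024). Balancing the table is a logistic form of matrix scaling (Sinkhorn, 1964). The proofs use Lindeberg's method for multilinear forms (Mossel, O'Donnell and Oleszkiewicz, 2010), pseudo-moments (Zolotarev, 1997) and the contamination idea of Bahadur and Savage (1956).

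**Organization of the paper.** Section 2 defines the test and states the main results. Section 3 gives two examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Doubly exact permutation tests

### 2.1 Model setup

We test $H_0:\theta=\theta_0$ in
$$
y=Y\theta+X\gamma+u. \tag{2.1}
$$
Here $y$ and $Y$ are $n$-vectors, and $X$ is an $n\times p$ matrix of covariates whose first column is the vector of ones $\iota$. The instruments form an $n\times k$ matrix $W$. The first stage is unrestricted. Except in Proposition 3.1, all probabilities are conditional on $W$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

Fix an integer $r>p$ and let $n=rJ$ with $J\ge2$. Split the sample into $J$ consecutive blocks of size $r$, and let the subscript $[j]$ select block $j$. Let $M_j$ be the projection onto the orthogonal complement of the columns of $X_{[j]}$, and define
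$$
e_j=M_j(y_{[j]}-Y_{[j]}\theta_0),\qquad e=(e_1',\dots,e_J')'.
$$
The entries of $e_j$ sum to zero. Under $H_0$, $e_j=M_ju_{[j]}$.

Let $Z$ be $W$ with its block means subtracted, and let $P$ be the projection onto the columns of $Z$. Let $P^\circ$ be $P$ with its $r\times r$ diagonal blocks set to zero. We assume $P^\circ\ne0$ and put $A=P^\circ/\|P^\circ\|_F$. The statistic is
$$
R(e)=\arctan\big(e'Ae/\hat\sigma^2\big),\qquad \hat\sigma^2=|e|^2/(n-J), \tag{2.2}
$$
with $R(0)=0$. The arctangent serves only to make it bounded.

Two commuting groups act on $e$. A sign vector $\epsilon\in\{-1,1\}^J$ multiplies each block by its sign. A permutation $\pi$ reorders the entries within each block. Let $\epsilon_1$ and $\pi_1$ be the identities. Draw $\epsilon_2,\dots,\epsilon_N$ and $\pi_2,\dots,\pi_N$ uniformly, independently of each other and of the data, and set
$$
R_{ab}=R(\epsilon_a\pi_be),\qquad a,b=1,\dots,N.
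$$

Fix $\alpha\in(0,1)$ and a bandwidth $\tau>0$, and let $G(x)=1/(1+\exp(-x/\tau))$. Choose numbers $\lambda_a$ and $\mu_b$ so that
$$
\Phi_{ab}=G(R_{ab}-\lambda_a-\mu_b)\quad\text{has mean }\alpha\text{ in every row and every column.} \tag{2.3}
$$
These are the likelihood equations of a logit model with row and column effects. By Lemma A.2, the table $\Phi$ exists and is unique. The *doubly exact* test rejects with probability
$$
\phi_n^{\mathrm{DE}}=\Phi_{11}.
$$
Equivalently, it rejects when $R(e)$, plus $\tau$ times an independent standard logistic variable, exceeds $\lambda_1+\mu_1$.

### 2.2 Main results

**Assumption 1.** The vectors $(X_i,u_i)$, $i=1,\dots,n$, are i.i.d.

**Assumption 2.** The vectors $(X_i,u_i)$ are independent, and $(X_i,u_i)$ has the same law as $(X_i,-u_i)$.

Because we condition on $W$, Assumption 1 covers the case in which the PAR test is exact. Assumption 2 permits arbitrary heteroskedasticity and lets the law of $X_i$ depend on the instruments.

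**Proposition 2.1 (Double exactness).** *Suppose that $H_0$ and at least one of Assumptions 1 and 2 hold. Then $\mathrm E[\phi_n^{\mathrm{DE}}]=\alpha$ for every $N$.*

When $r=2$ and $X=\iota$, a swap is a sign change, so an ordinary sign-change test is already doubly exact. Pairing at random discards half of the information, however. Balancing the table is what permits larger blocks.

We now allow both assumptions to fail.

**Assumption 3($m$).** The vectors $(X_i,u_i)$ are independent and $\mathrm E[u_i\mid X_i]=0$. For some $\sigma>0$ and $M_0<\infty$, and all $i$,
$$
\mathrm E[u_i^2\mid X_i]\ge\sigma^2,\qquad \mathrm E[(1+|u_i|/\sigma)^m]\le M_0.
$$

Let $F_i$ and $F_i^-$ be the laws of $(X_i,u_i)$ and $(X_i,-u_i)$. For a signed measure $H$, let $\|H\|_m=\int(1+|u|/\sigma)^m\,d|H|$. We measure *heterogeneity* and *asymmetry* by
$$
\Delta_m=\max_{i,i'\text{ in the same block}}\|F_i-F_{i'}\|_m,\qquad \kappa_m=\max_i\|F_i-F_i^-\|_m.
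$$
Both are at most $2M_0$. The first vanishes under Assumption 1 and the second under Assumption 2.

To measure *leverage*, let $A_{[jl]}$ be the $(j,l)$ block of $A$, and put
$$
w_{jl}=\|A_{[jl]}\|_F,\qquad \ell_j^2=\sum_lw_{jl}^2,\qquad L=\sum_j\ell_j^3.
$$
Since $\sum_j\ell_j^2=1$, we have $J^{-1/2}\le L\le\max_j\ell_j$. Call the design *$K$-balanced* if $\max_{j,l}w_{jl}\le K/J$. For large $n$ this holds if $k$ is fixed, the instruments are bounded, and the eigenvalues of $Z'Z/n$ are bounded away from zero.

**Theorem 2.2 (Finite-sample error bound).** *Suppose that $H_0$ holds.*

*(a) Under Assumption 3(3),*
$$|\mathrm E[\phi_n^{\mathrm{DE}}]-\alpha|\le C\,\kappa_3\,L.$$

*(b) Under Assumption 3(8),*
$$|\mathrm E[\phi_n^{\mathrm{DE}}]-\alpha|\le C\,\Delta_8\,\kappa_8\Big(L^2+\sum_{j,l}w_{jl}^3\Big).$$

*(c) Under Assumption 3(3), if the design is $K$-balanced,*
$$|\mathrm E[\phi_n^{\mathrm{DE}}]-\alpha|\le C\,\frac{\Delta_3\,\kappa_3}{n}.$$

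*The constant depends only on $\alpha,\tau,r,M_0$ and, in (c), on $K$. It does not depend on $n$, $k$ or $N$.*

The reason for the product form is simple. Shrink the asymmetry of the block residuals by a factor $s$ and their departure from exchangeability by a factor $t$. Let $f(s,t)$ be the resulting rejection error. Double exactness gives $f(0,t)=f(s,0)=0$, and $f$ is even in $s$ because the statistic is even. Hence $f(1,1)$ is an integral of $\partial_s^2\partial_tf$. Every term of that derivative contains both kinds of departure. The main technical step is to bound the derivatives of the solution of (2.3) uniformly in $N$.

The order in part (c) cannot be improved when $\Delta_3$ and $\kappa_3$ are comparable. Consider the design $k=1$, $X=\iota$, $Y=W$ and $W_i=(-1)^i$. Let $\mathcal N(\delta)$ be the set of null distributions with independent mean-zero errors whose laws satisfy
$$
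\int(1+|u|)^3\,d|F_i-N(0,1)|\le\delta\quad\text{for all }i.
$$
For any test $\psi$, let $\beta_\psi(h)$ be its power at $\theta=\theta_0+h/\sqrt n$ under i.i.d. standard normal errors.

**Theorem 2.3 (Optimality).** *In this design, let $0<\delta\le1/2$. Every test with $\beta_\psi''(0)\ge c_0>0$ satisfies*
$$
\sup_{\mathcal N(\delta)}|\mathrm E[\psi]-\alpha|\ge c\,\delta^2/n,
$$
*where $c>0$ depends only on $c_0$. For $\psi=\phi_n^{\mathrm{DE}}$, the supremum is at most $C\delta^2/n$, where $C$ depends only on $\alpha,\tau,r$. This test also has $\liminf\beta_\psi''(0)>0$ as $n,N\to\infty$.*

We turn to power. Let $\Phi^0_{ab}=G(R_{ab}-\mu^0_b)$, with $\mu_b^0$ chosen so that each column has mean $\alpha$. Then $\phi_n^{\mathrm{WB}}=\Phi^0_{11}$ is a smoothed block wild bootstrap test. It does not use the permutations. Define the observable quantity
$$
\hat L=\hat\sigma^{-6}\sum_j\Big(|e_j|^2\sum_lw_{jl}^2|e_l|^2\Big)^{3/2}.
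$$

**Proposition 2.4 (Comparison with the wild bootstrap).** *For every data set with $e\neq0$,*
$$
\mathrm E\big[\,|\phi_n^{\mathrm{DE}}-\phi_n^{\mathrm{WB}}|\ \big|\ e\,\big]\le C(\hat L+N^{-1/2}),
$$
*where $C$ depends only on $\alpha,\tau,r$.*

Propositions 2.1 and 2.4 and Theorem 2.2 hold for any symmetric $A$ that is determined by $W$, has zero diagonal blocks and has unit Frobenius norm. Ridge or kernel weights may therefore be used when $k>n$.

**Proposition 2.5 (Local power).** *Fix $k$, $r$, $\tau$ and $\Gamma$, and let $n,N\to\infty$. Suppose that $Y=W\Gamma+X\gamma_Y+V$ and $\theta=\theta_0+h/\sqrt n$, and that:*

*(i) the vectors $(X_i,u_i,V_i)$ are i.i.d. with a fixed law, $\mathrm E[|u_i|^3+|V_i|^3]<\infty$, $\mathrm E[u_i\mid X_i]=0$ and $\mathrm E[u_i^2\mid X_i]=\sigma^2>0$;*

*(ii) $Z'Z/(n-J)\to\Sigma_Z$, a positive definite matrix, and $\max_i|Z_i|=o(\sqrt n)$.*

*Then $\mathrm E[\phi_n^{\mathrm{DE}}]$ has a limit $\beta_\tau(h)$, and*
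$$
\lim_{\tau\to0}\beta_\tau(h)=\Pr\big[\chi^2_k(\nu\eta^2/r)>\chi^2_{k,1-\alpha}\big],
$$
*where $\eta^2=h^2\Gamma'\Sigma_Z\Gamma/\sigma^2$ and $\nu=\mathrm E[\operatorname{tr}M_1]\ge r-p$.*

For i.i.d. instruments with finite nonsingular variance, (ii) holds almost surely with $\Sigma_Z=\operatorname{Var}(W_i)$. Then $\eta^2$ is the noncentrality parameter of the AR and PAR tests. Thus blocking costs at most a fraction $p/r$ of the noncentrality. A large $r$ and a small $\tau$ make the total loss arbitrarily small, at the price of a larger constant in Theorem 2.2.

### 2.3 A diverging number of IVs

Theorem 2.2 places no restriction on $k$, so many instruments need no separate theory.

**Corollary 2.6 (Uniform asymptotic similarity).** *Suppose that $H_0$ and Assumption 3(3) hold and that $Z$ has rank $k$. Suppose also that every diagonal block $P_{[jj]}$ has largest eigenvalue at most $\bar p<1$. Then*
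$$
|\mathrm E[\phi_n^{\mathrm{DE}}]-\alpha|\le C\big(\max_iP_{ii}/k\big)^{1/2},
$$
*where $C$ depends only on $\alpha,\tau,r,M_0,\bar p$.*

The bound tends to zero if $k\to\infty$ or if $\max_iP_{ii}\to0$. The eigenvalue condition is the block form of the usual requirement that the $P_{ii}$ stay away from one.

## 3 Examples

### 3.1 Heavy tails with heteroskedasticity

Let $k=1$ and $X=\iota$. Let the pairs $(W_i,u_i)$ be i.i.d., with $W_i$ Bernoulli with mean $q$, where $0<q<\min(\alpha,1/2)$. Given $W_i=0$, let $u_i$ be standard normal. Given $W_i=1$, let $u_i=\pm\exp(1/U_i)$, with a fair sign and an independent $U_i$ uniform on $(0,1)$.

**Proposition 3.1.** *Under $H_0$ in this model, the PAR tests of Tuvaandorj (2024) reject with probability tending to one as $n,N\to\infty$.*

The tails are deliberately extreme. Assumption 2 nevertheless holds, so $\phi_n^{\mathrm{DE}}$ is exact.

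### 3.2 Heterogeneous treatment effects

Consider the model of Imbens and Angrist (1994), with a binary instrument, a binary treatment and $X=\iota$. The potential outcomes and treatments $(y_i(0),y_i(1),Y_i(0),Y_i(1))$ are i.i.d. and independent of $W$, and $Y_i(1)\ge Y_i(0)$. Let $p_c>0$ be the share of compliers, and let $\theta_0$ be their average treatment effect. Then $y_i(Y_i(w))-\theta_0Y_i(w)$ has the same mean for $w=0$ and $w=1$. Let $u_i(w)$ be its deviation from that mean.

**Corollary 3.2.** *For $w=0,1$, suppose that $\mathrm E[u_i(w)^2]\ge\sigma^2$, and that $(1+|u_i(w)|/\sigma)^3$ has mean at most $M_0$ both in the population and among compliers. Suppose that at least $\max(2,J/K)$ blocks contain both values of the instrument. Then*
$$
|\mathrm E[\phi_n^{\mathrm{DE}}]-\alpha|\le C\,p_c/n,
$$
*where $C$ depends only on $\alpha,\tau,r,M_0,K$.*

The guarantee improves as the instrument weakens. When $p_c=O(n^{-1/2})$, inverting the test gives a randomized confidence set for the local average treatment effect with coverage error $O(n^{-3/2})$.

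## 4 Conclusion

One test can be exact under independence and under symmetry. Under a conditional mean restriction and moment bounds, its error outside those cases is bounded by the product of the two departures and a leverage factor. This gives a finite-sample reason to value exactness even when neither invariance is believed to hold exactly.

The results concern AR-type statistics only. The test is randomized, and for fixed $\tau$ its rejection probability stays below one. We have not optimized the constants, which grow with $r$ and $1/\tau$, and we have not studied numerical performance.

## Appendix: Proofs

The letters $C$ and $c$ denote positive constants with the dependence allowed in the result being proved. We use Rosenthal's inequality: for independent mean-zero vectors $\zeta_l\in\mathbb R^r$ and $d\ge2$,
$$
\mathrm E\Big|\sum_l\zeta_l\Big|^d\le C_{d,r}\Big\{\Big(\sum_l\mathrm E|\zeta_l|^2\Big)^{d/2}+\sum_l\mathrm E|\zeta_l|^d\Big\}.
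$$

### A.1 The balancing map

Products, powers and absolute values of $N\times N$ tables are taken entrywise. A dot in place of an index denotes an average. Call a table *additive* if it has the form $z_{ab}=\lambda_a+\mu_b$. Define the averaging operator
$$
(\mathcal Ef)_{ab}=\tfrac14(f_{ab}+f_{a\cdot}+f_{\cdot b}+f_{\cdot\cdot}).
$$
For $f\ge0$ we have $f\le4\mathcal Ef$ and $\mathcal E^2f\le\frac94\mathcal Ef$.

**Lemma A.1.** *Let $0<g_-\le g_{ab}\le g_+$. If $z$ is additive and $gz$ has the same row and column means as $f$, then $|z|\le C\mathcal E|f|$. The constant depends only on $g_-$ and $g_+$.*

*Proof.* Write $z_{ab}=\lambda_a+\mu_b$ and $\varrho=g_-/g_+$. Put
$$
\tilde\lambda_a=\lambda_a-f_{a\cdot}/g_{a\cdot},\qquad \tilde\mu_b=\mu_b-f_{\cdot b}/g_{\cdot b}.
$$
The matrix $B_{ab}=g_{ab}/(Ng_{a\cdot})$ is stochastic, with entries in $[\varrho/N,1/(\varrho N)]$. The row equations say that $\tilde\lambda=-B\mu$. Therefore
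$$
|\tilde\lambda_a+(B\tilde\mu)_a|\le\bar f,\qquad \bar f=|f|_{\cdot\cdot}/(\varrho g_-).
$$
Let $\operatorname{osc}$ denote maximum minus minimum. The lower bound on the entries of $B$ gives
$$
\operatorname{osc}\tilde\lambda\le(1-\varrho)\operatorname{osc}\tilde\mu+2\bar f.
$$
The column equations give the same inequality with $\tilde\lambda$ and $\tilde\mu$ exchanged. Both oscillations are thus at most $2\bar f/\varrho$, and $|\tilde\lambda_a+\tilde\mu_b|\le\bar f+\operatorname{osc}\tilde\mu\le3\bar f/\varrho$. Adding back $f_{a\cdot}/g_{a\cdot}+f_{\cdot b}/g_{\cdot b}$ proves the claim. ∎

**Lemma A.2.** *For every table $R$, (2.3) determines a unique $\Phi$. Permuting the rows or columns of $R$ permutes those of $\Phi$ in the same way. On $(-2,2)^{N\times N}$ the map $R\mapsto\Phi$ is smooth. If $\xi\ge0$ is a table and $|v_i|\le\xi^{d_i}$ for positive integers $d_1,\dots,d_q$ with sum $d\le8$, then*
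$$
|D^q\Phi[v_1,\dots,v_q]|\le C\,\mathcal E(\xi^d),
$$
*where $C$ depends only on $\alpha$ and $\tau$. The same statements hold for $\Phi^0$.*

*Proof.* Maximize the strictly concave function
$$
\sum_{a,b}\big\{R_{ab}\Phi_{ab}-\tau\Phi_{ab}\log\Phi_{ab}-\tau(1-\Phi_{ab})\log(1-\Phi_{ab})\big\}
$$
over tables with entries in $[0,1]$ and all row and column means equal to $\alpha$. The constant table $\alpha$ is feasible, and the entropy has infinite slope at $0$ and $1$. So the maximizer has entries in $(0,1)$, and (2.3) is its necessary and sufficient Lagrange condition. Uniqueness implies the permutation property.

Let $|R_{ab}|<2$ and put $x_{ab}=R_{ab}-\lambda_a-\mu_b$. If $\lambda_a-\lambda_{a'}\ge4$, row $a$ of $\Phi$ would lie strictly below row $a'$, although their means are equal. The same applies to columns, so $\operatorname{osc}x\le12$. The value $G^{-1}(\alpha)$ lies between the extremes of $x$. Hence all $x_{ab}$ lie in $G^{-1}(\alpha)+[-12,12]$. On this interval $0<g_-\le G'\le g_+$, with bounds that depend only on $\alpha$ and $\tau$.

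Put $g=G'(x)$. The constraints say that the orthogonal projection of $\Phi-\alpha$ onto the additive tables vanishes. By Lemma A.1 with $f=0$, their derivative with respect to the additive table $\lambda_a+\mu_b$ is nonsingular. The implicit function theorem gives smoothness.

We show by induction on $q$ that $|D^qx[v_1,\dots,v_q]|\le C\mathcal E(\xi^d)$. Every derivative of $\Phi$ has zero row and column means. For $q=1$, $Dx[v_1]=v_1-z$ with $z$ additive, and Lemma A.1 applies with $f=gv_1$.

For $q\ge2$, $D^qx$ is additive and $D^q\Phi=g\,D^qx+f$. Here $f$ is a finite sum of products of lower derivatives of $x$, with bounded coefficients. By the induction hypothesis, each product is at most $C\prod_i\mathcal E(\xi^{d_i'})$ for exponents with $\sum_id_i'=d$. By Jensen's inequality this is at most $C\mathcal E(\xi^d)$. Lemma A.1 now gives
$$
|D^qx|\le C\mathcal E^2(\xi^d)\le C\mathcal E(\xi^d).
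$$
The bound for $D^q\Phi$ follows.

For $\Phi^0$, use tables $z_{ab}=\mu_b$ and column means only. Lemma A.1 is then replaced by the identity $z_{ab}=f_{\cdot b}/g_{\cdot b}$, and the argument is otherwise unchanged. ∎

### A.2 Proof of Proposition 2.1

Under Assumption 2, the law of $e$ is invariant under sign changes. Under Assumption 1, it is invariant under within-block permutations, because reordering the rows of $(X_{[j]},u_{[j]})$ reorders $e_j$ in the same way. We show that either invariance of the law of $e$ implies $\mathrm E[\Phi_{11}]=\alpha$. We use the standard argument for random group elements (Hemerik and Goeman, 2018).

Suppose that the law is sign invariant, and let $\epsilon$ be a further independent uniform sign vector. The table $(R_{ab})$ has the same law as $(R(\epsilon_a\epsilon\pi_be))$. The vectors $\epsilon_1\epsilon,\dots,\epsilon_N\epsilon$ are i.i.d. and independent of $e$ and the permutations. Hence the rows of the table are exchangeable, and so are the rows of $\Phi$. It follows that
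$$
\mathrm E[\Phi_{11}]=\mathrm E[\Phi_{\cdot1}]=\alpha.
$$
The same reasoning gives $\mathrm E[\Phi^0_{11}]=\alpha$. Under permutation invariance, the columns are exchangeable instead, and $\mathrm E[\Phi_{11}]=\mathrm E[\Phi_{1\cdot}]=\alpha$. ∎

### A.3 Proof of Theorem 2.2

The test is scale invariant, so take $\sigma=1$. Let $m=8$ in part (b) and $m=3$ otherwise. Write $\bar\phi(e)=\mathrm E[\Phi_{11}\mid e]$. For a signed measure on $\mathbb R^r$, put $\|H\|_m=\int(1+|x|)^m\,d|H|$.

**Step 1: The block laws.** Let $Q_j$ be the law of $e_j$. Assumption 3 gives $\mathrm E[e_j]=0$ and $\mathrm E|e_j|^2\ge r-p\ge1$. Since $1+|e_j|\le\prod_{i\in[j]}(1+|u_i|)$, we also have $\|Q_j\|_m\le M_0^r$.

Let $\mathsf S$ average a measure with its reflection through the origin. Let $\mathsf P$ average it over coordinate permutations. These operators commute. The reflected and permuted versions of $Q_j$ are images of product measures, so replacing one factor at a time gives
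$$
\|(1-\mathsf S)Q_j\|_m\le rM_0^{r-1}\kappa_m,\qquad \|(1-\mathsf P)Q_j\|_m\le rM_0^{r-1}\Delta_m. \tag{A.1}
$$

**Step 2: A multilinear estimate.** Put $\bar\ell_j=\ell_j+J^{-1/2}$. Then $\sum_j\bar\ell_j^2\le4$ and $\sum_j\bar\ell_j^3\le8L$. For a set $I$ of blocks and nonnegative integers $(m_j)_{j\in I}$, define
$$
\Omega(m_\bullet)=\max\ \prod_{j<l}w_{jl}^{\,n_{jl}}\prod_j\bar\ell_j^{\,m_j-\sum_{l\ne j}n_{jl}}.
$$
All indices range over $I$. The maximum is over integers $n_{jl}=n_{lj}\ge0$ with $\sum_{l\neq j}n_{jl}\le m_j$. The definition implies
$$
\Omega(m_\bullet)\,\Omega(m'_\bullet)\le\Omega(m_\bullet+m'_\bullet). \tag{A.2}
$$

**Lemma A.3.** *Let $1\le|I|\le3$, $m_j\in\{2,3\}$ and $d=\sum_{j\in I}m_j\le8$. For $j\in I$, let $H_j$ be a signed measure with $\|H_j\|_m<\infty$ that annihilates polynomials of degree less than $m_j$. For $l\notin I$, let the $e_l$ be independent with mean zero, and let $|e_l|$ have the same law as under $Q_l$. Suppose that $d\le m$ or that the design is $K$-balanced. Then*
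$$
\Lambda[(H_j)_{j\in I}]=\mathrm E\int\bar\phi\big((x_j)_{j\in I},(e_l)_{l\notin I}\big)\prod_{j\in I}H_j(dx_j)
$$
*satisfies*
$$
|\Lambda|\le C\{\Omega(m_\bullet)+\exp(-cJ)\}\prod_{j\in I}\|H_j\|_m.
$$

*Proof.* Let $\mathcal G$ be the event $\sum_{l\notin I}|e_l|^2\ge J/4$. By the third-moment bound, $\mathrm E[\min(|e_l|^2,B)]\ge1/2$ for some constant $B$. Hoeffding's inequality gives $\Pr[\mathcal G^c]\le C\exp(-cJ)$. Since $0\le\bar\phi\le1$, the contribution of $\mathcal G^c$ is within the stated bound.

*Derivatives.* Work on $\mathcal G$, and condition on the signs, the permutations and the blocks outside $I$. In cell $(a,b)$, the group element replaces $A$ by a matrix $A^{ab}$ with the same block norms $w_{jl}$. Set
$$
\sigma_0^2=\frac{\sum_{l\notin I}|e_l|^2}{n-J}\ge\frac1{4r},\qquad
\zeta_j^{ab}=\sum_{l\notin I}A^{ab}_{[jl]}e_l,\qquad
\xi_{ab}=1+\sum_{j\in I}\frac{|\zeta_j^{ab}|}{\bar\ell_j\sigma_0}.
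$$
As a function of $(x_j)_{j\in I}$, we have $R_{ab}=\arctan(T/v)$, where
$$
T=T_0+2\sum_{j\in I}x_j'\zeta_j^{ab}+\sum_{j\ne l\in I}x_j'A^{ab}_{[jl]}x_l,\qquad
v=\sigma_0^2+\sum_{j\in I}\frac{|x_j|^2}{n-J},
$$
and $T_0$ does not depend on $x$.

If $d\le m$, put $\omega_j=\prod_{l\in I\setminus\{j\}}(1+|x_l|)$. Otherwise the design is balanced, and we put $\omega_j=1$. After division by $v$, the partial derivatives of $T$ and $v$ obey the following bounds:

- one derivative in block $j$ is at most $C\bar\ell_j\omega_j\xi_{ab}$;
- two derivatives in block $j$ are at most $C/J\le C\bar\ell_j^2$;
- one derivative in each of two blocks $j\ne l$ is at most $Cw_{jl}$;
- higher derivatives vanish.

For the first bound, use $|x_l|/v\le C\sqrt J$ for every $l\in I$. This controls the derivative of $v$. In the balanced case it also gives $w_{jl}|x_l|/v\le CJ^{-1/2}$. In the other case use $w_{jl}\le\ell_j$.

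Each derivative of order $q\ge1$ of $\arctan(T/v)$ with respect to $(T,v)$ is at most $C(T^2+v^2)^{-q/2}\le Cv^{-q}$. By the chain rule, a derivative of $R_{ab}$ taken $d_j$ times in block $j$ is therefore at most
$$
C\,\Omega(d_\bullet)\,\xi_{ab}^{\sum_jd_j}\prod_j\omega_j^{d_j}.
$$
Apply the chain rule again, with Lemma A.2 and (A.2). A derivative of $\Phi_{11}$ taken $m_j$ times in block $j$ is at most
$$
C\,\Omega(m_\bullet)\,(\mathcal E\xi^d)_{11}\prod_j\omega_j^{m_j}. \tag{A.3}
$$

*Taylor expansion.* Let $\mathcal T_j$ take the Taylor polynomial of degree $m_j-1$ in $x_j$ at zero. Since $H_j$ annihilates that polynomial, we may replace $\Phi_{11}$ by $\prod_{j\in I}(1-\mathcal T_j)\Phi_{11}$ in the integral. The subtracted terms are integrable by the lower-order versions of (A.3).

By the integral form of the remainder, the new integrand is at most a constant times (A.3) times $\prod_j|x_j|^{m_j}$. The resulting power of $1+|x_j|$ is $d\le m$ in the first case and $m_j\le3$ in the second. The integral is thus at most
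$$
C\,\Omega(m_\bullet)\,(\mathcal E\xi^d)_{11}\prod_j\|H_j\|_m.
$$

*Moments.* It remains to show that $\mathrm E[\xi_{ab}^d1_{\mathcal G}]\le C$, given the signs and permutations. If $d\le m$, Rosenthal's inequality gives $\mathrm E|\zeta_j^{ab}|^d\le C\ell_j^d$, which suffices.

In the balanced case, write $J\zeta_j^{ab}=\sum_{l\notin I}B_le_l$ with $\|B_l\|_F\le K$. Put $\mathcal V^2=\sum_{l\notin I}|e_l|^2$. Then
$$
\frac{|\zeta_j^{ab}|}{\bar\ell_j\sigma_0}\le\frac{C}{\mathcal V}\Big|\sum_{l\notin I}B_le_l\Big|.
$$
Let $\tilde e_l=e_l1\{|e_l|\le\sqrt J\}$. We have $|\mathrm E\tilde e_l|\le CJ^{-1/2}$ and $\mathrm E|\tilde e_l|^8\le CJ^3$. Rosenthal's inequality gives $\mathrm E|\sum_lB_l\tilde e_l|^8\le CJ^4$, while $\mathcal V^8\ge cJ^4$ on $\mathcal G$.

By Cauchy–Schwarz, $|\sum_lB_l(e_l-\tilde e_l)|\le K\mathcal V\sqrt{J_*}$, where $J_*$ counts the $l\notin I$ with $|e_l|>\sqrt J$. This count is a sum of independent indicators and has mean at most $C$. Hence $\mathrm E[J_*^4]\le C$, and the lemma follows. ∎

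**Step 3: Interpolation.** For $s\in[-1,1]$ and $t\in[0,1]$, define
$$
Q_j^{s,t}=\{\mathsf S+s(1-\mathsf S)\}\{\mathsf P+t(1-\mathsf P)\}Q_j.
$$
This is a mixture of reflected and permuted copies of $Q_j$. It has mean zero and gives the norm the same law as $Q_j$ does. The function
$$
f(s,t)=\int\bar\phi\ d\bigotimes_jQ_j^{s,t}-\alpha
$$
is a polynomial, and $f(1,1)=\mathrm E[\phi_n^{\mathrm{DE}}]-\alpha$. Section A.2 gives $f(0,t)=f(s,0)=0$. Also $f(-s,t)=f(s,t)$, because $Q_j^{-s,t}$ is the reflection of $Q_j^{s,t}$ and $\bar\phi(-e)=\bar\phi(e)$. Therefore
$$
f(1,1)=\int_0^1\partial_sf(s,1)\,ds=\int_0^1\!\!\int_0^1(1-s)\,\partial_s^2\partial_tf(s,t)\,ds\,dt. \tag{A.4}
$$

We now drop the superscripts on $Q_j^{s,t}$. The measures $\partial_sQ_j$, $\partial_tQ_j$ and $\partial_s\partial_tQ_j$ annihilate affine functions. The first and third are odd, so they also annihilate quadratics. By (A.1),
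$$
\|\partial_sQ_j\|_m\le C\kappa_m,\qquad \|\partial_tQ_j\|_m+\|\partial_s\partial_tQ_j\|_m\le C\Delta_m.
$$

For part (a), $\partial_sf=\sum_j\Lambda[\partial_sQ_j]$. Lemma A.3 with $d=3$ bounds this by
$$
C\kappa_3\sum_j\{\bar\ell_j^3+\exp(-cJ)\}\le C\kappa_3L.
$$
The first equality in (A.4) proves (a).

For parts (b) and (c), let $i,j,l$ all index blocks. Each $Q_j$ is affine in $s$ and in $t$ separately, so
$$
\partial_s^2\partial_tf=2\sum_{i\ne j}\Lambda[\partial_s\partial_tQ_i,\partial_sQ_j]+\sum_{i,j,l\text{ distinct}}\Lambda[\partial_sQ_i,\partial_sQ_j,\partial_tQ_l].
$$
Apply Lemma A.3 with orders $(3,3)$ and $(3,3,2)$. Each product of norms is at most $C\Delta_m\kappa_m$, since $\kappa_m\le2M_0$.

Put $\bar w_{ij}=w_{ij}+\bar\ell_i\bar\ell_j$. Then $\Omega(3,3)\le\bar w_{ij}^3$. For three blocks, the maximal admissible values of $(n_{ij},n_{il},n_{jl})$ are $(3,0,0)$, $(2,1,1)$, $(1,2,0)$ and $(1,0,2)$. Hence
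$$
\Omega(3,3,2)\le\bar w_{ij}^3\bar\ell_l^2+\bar w_{ij}^2\bar w_{il}\bar w_{jl}+\bar w_{ij}\big(\bar w_{il}^2\bar\ell_j^2+\bar w_{jl}^2\bar\ell_i^2\big).
$$
We have $\sum_l\bar w_{il}^2\le10\bar\ell_i^2$ and $\bar\ell_i\bar\ell_j\le\bar w_{ij}$. By Cauchy–Schwarz, the sum of the last display over $l$ is at most $C\bar w_{ij}^3$. Thus (A.4) gives
$$
|f(1,1)|\le C\Delta_m\kappa_m\Big\{\sum_{i\ne j}\bar w_{ij}^3+J^3\exp(-cJ)\Big\}\le C\Delta_m\kappa_m\Big\{\sum_{i,j}w_{ij}^3+L^2\Big\},
$$
where the last step uses $L^2\ge1/J$. This proves (b). In a balanced design $\sum_{i,j}w_{ij}^3\le K/J$ and $L^2\le K^2/J$, which proves (c). ∎

### A.4 Proof of Theorem 2.3

*Lower bound.* Write $\beta=\beta_\psi$. By sufficiency, $\beta$ is the convolution of a $[0,1]$-valued function with the standard normal density. Hence $c_0\le1$ and $|\beta^{(4)}|\le5$, so
$$
|\beta(h)+\beta(-h)-2\beta(0)-h^2\beta''(0)|\le\tfrac5{12}h^4. \tag{A.5}
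$$
Take $0<h\le\sqrt{c_0}$. The second difference in (A.5) is then at least $c_0h^2/2$. Put $q=c_0h/(16n)$ and $B=(1-q)h/(q\sqrt n)$. Writing $[x]$ for the unit mass at $x$, define the mean-zero laws
$$
F_i^{(\pm)}=(1-q)N(\pm hW_i/\sqrt n,1)+q[\mp BW_i],\qquad
F_i^{(0)}=(1-q)N(0,1)+\tfrac q2\big([B]+[-B]\big).
$$

Let $\mathcal D=\mathrm E^{(+)}[\psi]+\mathrm E^{(-)}[\psi]-2\mathrm E^{(0)}[\psi]$. Split $\mathcal D$ according to the number of observations drawn from the point masses.

- With none, the contribution is at least $(1-nq)c_0h^2/2\ge15c_0h^2/32$.
- With exactly one, match the terms that have the same position and value of the outlier. The remaining Gaussian laws differ by at most $h/2$ in total variation. The contribution is at most $nqh=c_0h^2/16$ in absolute value.
- With two or more, the contribution is at most $(nq)^2\le c_0h^2/256$ in absolute value.

Thus $\mathcal D\ge c_0h^2/4$. At least one of the three rejection probabilities differs from $\alpha$ by $c_0h^2/16$ or more.

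Since $B\le16\sqrt n/c_0$, the weighted distance of each error law from $N(0,1)$ is at most
$$
Ch/\sqrt n+Cq+q(1+B)^3\le C_1h\sqrt n,
$$
where $C_1$ depends only on $c_0$. The choice $h=\min(\sqrt{c_0},1/C_1)\,\delta/\sqrt n$ places all three distributions in $\mathcal N(\delta)$ and proves the lower bound.

*Attainment.* In this design $w_{jl}=\{J(J-1)\}^{-1/2}\le2/J$ for $j\ne l$. On $\mathcal N(\delta)$, Assumption 3(3) holds with $\sigma^2=1/2$ and an absolute constant $M_0$, and $\Delta_3,\kappa_3\le C\delta$. Theorem 2.2(c) gives the upper bound.

Proposition 2.5 applies with $\Gamma=1$ and $V=0$. By (A.7) below, $\beta_\tau(h)$ is the mean of a bounded, strictly increasing function of a noncentral $\chi^2_1$ variable. Its noncentrality is a positive multiple of $h^2$. The Poisson mixture representation of that variable gives $\beta_\tau''(0)>0$. Letting $n,N\to\infty$ and then $h\to0$ in (A.5) proves the last assertion. ∎

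### A.5 Proof of Proposition 2.4

Fix $e$ and put $f_a=\Phi^0_{a\cdot}-\alpha$. By the mean value theorem, $\Phi^0-\Phi=gz$ with $z$ additive and $g_-\le g\le g_+$. This table has row means $f_a$ and column means zero. Lemma A.1, applied to the table $f_{ab}=f_a$, gives
$$
|\Phi^0_{11}-\Phi_{11}|\le C\Big(|f_1|+N^{-1}\sum_a|f_a|\Big).
$$
It suffices to show that $\mathrm E|f_a|\le C(\hat L+N^{-1/2})$ for each $a$.

Changing one $\pi_b$ changes one entry of row $a$ of $\Phi^0$. Changing one $\epsilon_{a'}$ with $a'\ne a$ changes one entry in each column of $(R_{ab})$, and so moves each $\mu_b^0$ by at most $1/(Ng_-)$. In both cases $f_a$ changes by at most $C/N$.

At a cost of $C/N$ we may therefore replace $\pi_1$, and also $\epsilon_1$ if $a\ne1$, by independent uniform draws. The Efron–Stein inequality then gives
$$
\mathrm E\big|f_a-\mathrm E[f_a\mid\epsilon_a]\big|\le CN^{-1/2}.
$$

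Let $\bar\phi^0(e)=\mathrm E[\phi_n^{\mathrm{WB}}\mid e]$. Condition on $\epsilon_a$, and put $e^*=\pi\epsilon_ae$ with $\pi$ uniform. After the replacement,
$$
\mathrm E[f_a\mid\epsilon_a]=\mathrm E[\bar\phi^0(e^*)]-\alpha.
$$
The blocks $e_j^*$ are independent and have norms $|e_j|$. They have mean zero because the entries of $e_j$ sum to zero. If $\epsilon$ is an independent uniform sign vector, then $\mathrm E[\bar\phi^0(\epsilon e^*)]=\alpha$ by Section A.2.

Pass from $e^*$ to $\epsilon e^*$ one block at a time. All these vectors have the same $\hat\sigma$, so we treat it as a constant. The two versions of block $j$ have equal first and second moments. Only the third-order Taylor remainder in that block therefore contributes.

Let $\zeta_j^{ab}$ be as in Lemma A.3, with $I=\{j\}$ and the current values of the other blocks. Along the ray from zero to block $j$, the $d$th derivative of $R_{ab}$ is at most $C\xi_{ab}^d$, where now $\xi_{ab}=|e_j||\zeta_j^{ab}|/\hat\sigma^2$. By Lemma A.2 and Rosenthal's inequality, the expected remainder is at most
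$$
C\,\mathrm E(\mathcal E\xi^3)_{11}\le C\hat\sigma^{-6}|e_j|^3\Big(\sum_lw_{jl}^2|e_l|^2\Big)^{3/2}.
$$
Summing over $j$ gives $|\mathrm E[f_a\mid\epsilon_a]|\le C\hat L$. ∎

### A.6 Proofs of Corollary 2.6 and Proposition 2.5

Let $\bar p<1$ bound the eigenvalues of the blocks $P_{[jj]}$. Since $P$ is a projection, $\sum_l\|P_{[jl]}\|_F^2=\operatorname{tr}P_{[jj]}$. Also $\|P_{[jj]}\|_F^2\le\bar p\operatorname{tr}P_{[jj]}$. Hence
$$
(1-\bar p)k\le\|P^\circ\|_F^2\le k,\qquad L^2\le\max_j\ell_j^2\le\frac{r\max_iP_{ii}}{(1-\bar p)k}. \tag{A.6}
$$
Corollary 2.6 follows from Theorem 2.2(a).

For Proposition 2.5, write
$$
e_j=M_ju_{[j]}+hn^{-1/2}M_j(V_{[j]}+Z_{[j]}\Gamma).
$$
The second term tends to zero in $L^3$, uniformly in $j$. Put $\rho=\nu/(r-1)$. Exchangeability and $M_j\iota=0$ imply
$$
\mathrm E[M_j]=\rho(I_r-\iota\iota'/r),\qquad \mathrm E[M_jV_{[j]}]=0.
$$
It follows that $\hat\sigma^2\to\rho\sigma^2$ in probability.

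Condition (ii) gives $\max_iP_{ii}\to0$. By (A.6), $\|P^\circ\|_F^2\to k$ and $L\to0$. Jensen's inequality and independence of the blocks give $\mathrm E[\hat\sigma^6\hat L]\le CL$. By Proposition 2.4, it is therefore enough to find the limiting power of $\phi_n^{\mathrm{WB}}$.

Put $S_j=(Z'Z)^{-1/2}Z_{[j]}'e_j$. Then
$$
e'P^\circ e=\Big|\sum_jS_j\Big|^2-\sum_j|S_j|^2,
$$
and
$$
\sum_j\mathrm E[S_j]=\rho hn^{-1/2}(Z'Z)^{1/2}\Gamma,\qquad
\sum_j\operatorname{Var}(S_j)\to\rho\sigma^2I_k,\qquad
\sum_j\mathrm E|S_j|^3\to0.
$$
Also $\sum_j|\mathrm E S_j|^2\to0$. Thus $\sum_jS_jS_j'\to\rho\sigma^2I_k$ and $\max_j|S_j|\to0$ in probability.

Let $\Theta(x)=\arctan((x-k)/\sqrt k)$. Lyapunov's theorem shows that $R(e)$ converges in law to $\Theta(\chi_k^2(\nu\eta^2/r))$. Applied conditionally on the data, it shows that the law of $R(\epsilon e)$ converges in probability to that of $\Theta(\chi_k^2)$. Since $N\to\infty$, $\mu_1^0$ converges in probability to the unique root $\mu_\tau$ of $\mathrm E[G(\Theta(\chi^2_k)-\mu)]=\alpha$. Therefore
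$$
\beta_\tau(h)=\mathrm E\big[G\big(\Theta(\chi_k^2(\nu\eta^2/r))-\mu_\tau\big)\big]. \tag{A.7}
$$
As $\tau\to0$, $G$ tends to a step function and $\mu_\tau\to\Theta(\chi^2_{k,1-\alpha})$. This gives the stated limit. ∎

### A.7 Proofs for Section 3

*Proposition 3.1.* Let $\bar W$ and $\bar u$ be the sample means. Both PAR tests compare
$$
\mathrm{AR}=\frac{\{\sum_i(W_i-\bar W)(u_i-\bar u)\}^2}{\sum_i(W_i-\bar W)^2(u_i-\bar u)^2}
$$
with its values under random re-pairings of the instruments and the errors.

Let $i^*$ maximize $|u_i|$. Among the units with $W_i=1$, the gap between the two largest values of $1/U_i$, divided by $n$, converges in law to a positive variable. With probability tending to one, therefore, $W_{i^*}=1$ and $|u_i|\le\exp(-\sqrt n)|u_{i^*}|$ for all $i\ne i^*$.

Let $z\in\{1-\bar W,-\bar W\}$ be the centred instrument paired with $u_{i^*}$. Uniformly over pairings,
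$$
\frac1{\mathrm{AR}}=1-\frac2n+\frac{\bar W(1-\bar W)}{nz^2}+O\big(n\exp(-\sqrt n)\big).
$$
The observed pairing has $z=1-\bar W$, and $\bar W\to q<1/2$. So the observed statistic strictly exceeds every permuted statistic with $z=-\bar W$. Those permutations make up a fraction of the draws that tends to $1-q>1-\alpha$. The tests therefore reject with probability tending to one. ∎

*Corollary 3.2.* Given $W_i=w$, the error has the law of $u_i(w)$, so Assumption 3(3) holds. For noncompliers $u_i(0)=u_i(1)$, which gives $\Delta_3\le2M_0p_c$.

A block containing both values of the instrument has $1/2\le|Z_{[j]}|^2\le r/4$, and any other block has $Z_{[j]}=0$. For $j\ne l$, $w_{jl}$ is proportional to $|Z_{[j]}||Z_{[l]}|$. The condition on the number of such blocks thus gives $\max_{j,l}w_{jl}\le C/J$. Theorem 2.2(c) completes the proof. ∎
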